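# Windowed Times Square sampling: sharp thresholds for slow and incorrect convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

On-the-fly free energy estimators use their current estimates to steer the sampling. Times Square sampling (TSS) scales this idea to large families of distributions by covering the family with overlapping windows, each with its own estimates. Its convergence theory, however, covers only a single window. Here we ask what happens when the windows disagree. We show that disagreement feeds back into the estimates, and that one explicit number decides whether they can converge at the usual rate $t^{-1/2}$, converge only at a slower power of $t$, or almost surely fail to converge to the exact values. For independent sampling we determine the sharp worst-case thresholds for the visit-control exponent $\eta$. The usual rate sets in at $\eta=1$ with one rung move per update, and this threshold rises to $\eta=3$ with many. In a two-rung example, the reported free energy converges almost surely to a wrong value, with arbitrarily large error. We also give a change to the rung density that restores almost sure convergence and the central limit theorem.

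## Introduction

Estimating ratios of normalizing constants, or free energy differences, is a basic problem in computational statistics and molecular simulation. Adaptive methods address it by moving a sampler among the distributions (or "rungs") while updating the estimates by stochastic approximation. When there is a single vector of estimates, their convergence is well understood [1–4]. In particular, Tan [2] showed that the Jacobian of the mean field is minus the identity, so that the gain $1/t$ is optimal.

Predescu et al. [5] extended this theory to Times Square sampling, which adds a *visit control* mechanism of strength $\eta\ge0$. Their implementation also uses overlapping *windows*, without which their molecular example failed, and allows $\nu\ge1$ rung moves per update. Their theorems concern the algorithm without windows. For the windowed algorithm, they take the stationary law within each window to be the ordinary simulated tempering law, and state that $\eta$ has no effect on the asymptotic variance (ref. 5, Sections 2.1 and 2.4). They nevertheless report that $\eta<1$ was never the best choice in their experience. We know of no convergence result for the windowed algorithm.

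Here we show that neither statement holds in general. Each window receives its samples from its neighbors, so a window that overweights a rung pushes its neighbor toward the opposite error. We compute this feedback and determine when it slows or prevents convergence. The value $\eta=1$ emerges as a sharp threshold. Additional rung moves, which are intended to reduce variance, can make the windowed estimator inconsistent.

Several ingredients are known. The dependence of a stratum's law on its entry distribution is central to trajectory stratification [6], and the description of nonequilibrium steady states by graph cycles goes back to Schnakenberg [7]. Other adaptive samplers can be inefficient [8] or biased [9] for different reasons. The three regimes of stochastic approximation that we encounter are classical [10–13]. Our contributions are the response operator that places windowed TSS in these regimes, the sharp thresholds, the incorrect limit, and the correction.

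Section 1 states the results, Section 2 gives the corrected algorithm, and Section 3 treats the Gaussian test model of ref. 5. The proofs of the propositions and theorems are in the Supplementary Materials (SM).

## 1. Mathematical background and theoretical results

Section 1.1 defines the algorithm, Section 1.2 linearizes its mean field, Section 1.3 gives the thresholds, and Section 1.4 solves an example globally. We use one replica, a fixed target rung density, and no history forgetting.

### 1.1 The windowed algorithm

Let $(\mathcal S,dx)$ be a finite measure space. For $k=1,\dots,K$, with $K\ge2$, let $H_k$ be a bounded function and $\rho_k=e^{F_k^\star-H_k}$ the corresponding probability density. Each rung has a Markov kernel $\mathcal T_k$ that preserves $\rho_k$ and satisfies

$$\mathcal T_k(x,dx')\ge\delta\,\rho_k(x')\,dx' \tag{1}$$

for some $\delta>0$. Reversibility is not assumed. We call the case $\delta=1$ *independent sampling*.

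Each rung belongs to exactly two of the nonempty windows $W_1,\dots,W_J$. The *window graph*, whose vertices are windows and whose edges are rungs, is assumed connected. Fix a positive probability vector $\gamma$ on the rungs, and write

$$[u]_{j;k}=\frac{u_k}{\sum_{\ell\in W_j}u_\ell},\qquad \gamma_{j;k}=[\gamma]_{j;k},\qquad \bar p_j=\frac12\sum_{k\in W_j}\gamma_k .$$

Window $j$ stores a visit count $N_j$, estimates $Z_{j;k}=e^{-F_{j;k}}$, and tilts $o_{j;k}$. We start from any values with $N_j\ge1$, $Z>0$, $o>0$ and $\sum_k\gamma_{j;k}o_{j;k}=1$, and measure time by $t=\sum_jN_j$.

*Algorithm 1 (one cycle; ref. 5, Section 2.4 and Figure 3)*

1. Switch to the other window containing the current rung, and call it $j$.
2. Repeat $\nu$ times: move $x$ with $\mathcal T_k$, then draw $k\in W_j$ with probability proportional to $\pi_{j;k}e^{F_{j;k}-H_k(x)}$. Let $\hat x$ be the configuration after the first move, and $\mathcal K$ the final rung.
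3. Increase $N_j$ by one. For $k\in W_j$, set

$$R_k=\frac{e^{F_{j;k}-H_k(\hat x)}}{\sum_{\ell\in W_j}\pi_{j;\ell}e^{F_{j;\ell}-H_\ell(\hat x)}},\quad Z_{j;k}\leftarrow Z_{j;k}\Big(1+\frac{R_k-1}{N_j}\Big),\quad o_{j;k}\leftarrow o_{j;k}+\frac1{N_j}\Big(\frac{1_{\{\mathcal K=k\}}}{\gamma_{j;k}}-o_{j;k}\Big).$$

The rung density $\pi$ is set by visit control (ref. 5, eqs. 60–63). Let $p$ be the probability vector solving $p_i=\frac12\sum_{k\in W_i}\sum_{j:k\in W_j}p_j\gamma_{j;k}o_{j;k}$. Define $F^\circ$ by

$$\sum_{j:k\in W_j}p_j\Big(\big[\gamma e^{(F_{j;\cdot}-F^\circ)/(\eta+1)}\big]_{j;k}-\gamma_{j;k}o_{j;k}\Big)=0\quad\text{for all }k. \tag{2}$$

These are the critical-point equations of a function that is strictly convex and coercive modulo constants (ref. 5, eq. 66), so $F^\circ$ is determined up to a constant. With a regularization parameter $\epsilon_\pi\in[0,1]$,

$$\pi_{j;k}=(1-\epsilon_\pi)\big[\gamma e^{\eta(F^\circ-F_{j;\cdot})/(\eta+1)}\big]_{j;k}+\epsilon_\pi\gamma_{j;k}. \tag{3}$$

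Finally, the *reported* free energies $F^{\rm TSS}$ minimize $\sum_j\sum_{k\in W_j}\gamma_k(F_{j;k}-b_j-F^{\rm TSS}_k)^2$ jointly with window offsets $b_j$. The normal equations are eqs. 71–72 of ref. 5.

### 1.2 The cycle space and the mean field

Let $\Omega=\{(j,k):k\in W_j\}$, and give $\mathcal S\times\Omega$ the probability measure $m=\frac12\gamma_k\rho_k(x)\,dx$. Three operators act on $L^2(m)$:

- $S$ exchanges the two windows containing $k$.
- $T$ is the adjoint of the configuration move.
- $G$ is conditional expectation given $(x,j)$.

The operators $S$ and $T$ commute, and both $T$ and $T^*$ fix functions on $\Omega$.

Let $\mathcal H$ be the space of functions on $\Omega$ with mean zero in every window, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Then

$$\mathcal H=\mathcal G\oplus\mathcal C,\qquad \mathcal G=\{\Pi\phi:\phi\text{ depends only on }k\},\qquad \mathcal C=\{u\in\mathcal H:Su=-u\}.$$

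The sum is orthogonal, since $Su=-u$ says exactly that $u$ is orthogonal to all functions of $k$. The space $\mathcal C$ is the cycle space of the window graph, of dimension $K-J+1$. Let $Q$ be the orthogonal projection onto it.

We describe the state by

$$f=\Pi(F-F^\star),\qquad \omega=o-1,\qquad n=N/t,\qquad \theta=(f,\omega,n-\bar p).$$

The component $Qf$ is the disagreement between windows that no offsets can remove. The other component is the reported error, $(I-Q)f=\Pi(F^{\rm TSS}-F^\star)$.

For $g\in\mathcal H$, let $d$ be the unique bounded mean-zero solution of the first equation below, and define the *response operator* $B$ by the second:

$$d=S(TG)^\nu d+(I-S)g,\qquad Bg=\Pi Gd. \tag{4}$$

It measures, to first order, how far the samples used by a window are from that window's simulated tempering law.

**Proposition 1.** *We have $B=BQ$. The mean field of $\theta$ is analytic near $0$, and its $f$-component is*

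$$-(I-\kappa B)f+O(|\theta|^2),\qquad \kappa=\frac{1+\epsilon_\pi\eta}{1+\eta}.$$

*Its Jacobian is block triangular, and the other diagonal blocks have eigenvalues $-1$ and $-1-(1-\epsilon_\pi)\eta$.*

If the window graph is a tree, then $B=0$ and we recover Tan's Jacobian. Two windows that share two rungs already create a cycle.

### 1.3 Convergence rates and thresholds

Let $c\ge0$ be the largest real part of an eigenvalue of $B$, and put

$$a=1-\kappa c,\qquad \mathcal E=\{\theta^t\to0\}.$$

When $\eta=0$, the event $\mathcal E$ coincides almost surely with $\{f^t\to0\}$. For $u\in\mathcal H$, let $\langle u,\Gamma u\rangle$ be the asymptotic variance of the time average of $Gu(\hat x,j)$ when $\theta$ is frozen at $0$.

**Theorem 1.** *The following hold from every initial state.*

I. *If $a>1/2$, then $\mathbb P(\mathcal E)>0$. Conditionally on $\mathcal E$, $\sqrt t\,f^t\Rightarrow N(0,\Sigma)$, where*
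$$(\tfrac12I-\kappa B)\Sigma+\Sigma(\tfrac12I-\kappa B)^*=\Gamma .$$

II. *If $0<a<1/2$, then $\mathbb P(\mathcal E)>0$, and $\log\|f^t\|/\log t\to-a$ almost surely on $\mathcal E$. With independent sampling, moreover, $t^af^t\to f^\infty\in\ker(B-cI)$ almost surely on $\mathcal E$, and each nonzero linear form on this kernel is almost surely nonzero at $f^\infty$.*

III. *If $a<0$, then $\mathbb P(\mathcal E)=0$.*

With independent sampling, $B$ is explicit. Let $P$ be the restriction of $TG$ to functions on $\Omega$. It is block diagonal, and its blocks are the overlap matrices of the windows:

$$P_j(k,\ell)=\int\frac{\rho_k\,\gamma_\ell\rho_\ell}{\sum_{i\in W_j}\gamma_i\rho_i}\,dx .$$

Each block is stochastic, positive semidefinite and has positive entries, so the spectrum of $P$ on $\mathcal H$ lies in $[0,1)$.

**Proposition 2.** *Suppose that sampling is independent and $\mathcal C\ne0$. On $\mathcal H$, let $\Phi=(I+P^\nu)(I-P^\nu)^{-1}$ and $\Psi=2P(I-P^\nu)^{-1}$. Then*

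$$B=\Psi\,(Q\Phi|_{\mathcal C})^{-1}Q,\qquad c=\max_{0\ne u\in\mathcal C}\frac{\langle u,\Psi u\rangle}{\langle u,\Phi u\rangle}\le c_\nu, \tag{5}$$

*where $c_1=1$ and $c_\nu=\frac2\nu(\nu-1)^{1-1/\nu}$ for $\nu\ge2$. For every $\nu$, there are three-rung models with $\ker(B-cI)\not\subset\mathcal C$ whose values of $c$ are dense in $[0,c_\nu]$.*

The last statement shows that combining the windows does not cancel the slow mode. When these models are in case II, the reported error has exact order $t^{-a}$ on $\mathcal E$. By Fatou's lemma, its unconditional mean square is then at least of order $t^{-2a}$.

Thus, with independent sampling, every model is in case I if $\kappa c_\nu<1/2$, and some model has slowly converging reported estimates if $\kappa c_\nu>1/2$. The analogous threshold for case III is $\kappa c_\nu=1$. As $\epsilon_\pi\to0$, the thresholds are as follows.

| Rung moves per cycle, $\nu$ | 1, 2 | 3 | 12 | 25 | $\to\infty$ |
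|---|---|---|---|---|---|
| Case III occurs for $\eta$ below $c_\nu-1$ | never | 0.058 | 0.501 | 0.691 | 1 |
| Case II occurs for $\eta$ below $2c_\nu-1$ | 1 | 1.117 | 2.003 | 2.382 | 3 |

For correlated sampling, the threshold at $\nu=1$ is unchanged, but larger $\nu$ can be much worse.

**Proposition 3.** *Every sampler satisfying (1) has $c\le\nu$. Conversely, there is an absolute constant $c'>0$ such that for every $\nu$, some two-rung model has $c\ge c'\nu$.*

In particular, no fixed $\eta$ excludes case III for all samplers and all $\nu$. The example is a resonance, in which the sampler circulates with a period of two TSS cycles.

### 1.4 Example

Theorem 1 does not say what the estimates do in case III. In the following example they converge to the wrong answer. Take two rungs, $W_1=W_2=\{1,2\}$, uniform $\gamma$, independent sampling and $\eta=0$. On a two-point space, let

$$\rho_1=(1-q_1,\;q_1),\qquad \rho_2=(q_2,\;1-q_2),\qquad 0<q_1,q_2\le\tfrac1{10},\quad q_1\ne q_2 .$$

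**Theorem 2.** *In this model, the error in the reported difference $F_2^{\rm TSS}-F_1^{\rm TSS}$ converges almost surely. The limit is zero if $\nu\le2$, and is almost surely nonzero if $\nu\ge3$. For fixed $\nu\ge3$, it equals*

$$\tfrac12\log(q_1/q_2)+o(1)\qquad\text{as }q_1,q_2\to0,$$

*uniformly over the possible limits.*

## 2. Implementation

The feedback arises because two windows assign incompatible sampling weights to the same rungs. It can be removed while keeping the per-window estimators. Replace (3) by

$$\pi_{j;k}=\big[w\,e^{F^{\rm TSS}-F_{j;\cdot}}\big]_{j;k}, \tag{6}$$

where $w=(w_1,\dots,w_K)$ is any positive, continuously differentiable function of $(f,\omega)$. Visit control can be included through $w$.

**Theorem 3.** *With (6), $f^t\to0$ almost surely, for every window graph, $\nu$, initial state and sampler satisfying (1). If $w=\gamma$, then also $\mathbb P(\mathcal E)=1$ and $\sqrt t\,f^t\Rightarrow N(0,\Gamma)$.*

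For fixed $\gamma$, the vector $F^{\rm TSS}$ is a fixed linear function of the per-window estimates. Rule (6) therefore needs no additional energy evaluations and no nonlinear solve.

A partial remedy is to send the estimator the last configuration of each cycle instead of the first. With independent sampling, the calculation of (5) then gives $P^\nu$ in place of $P$ in the numerator of $\Psi$. This makes $c<1$, which removes the instability, but $c$ can still approach $1$.

## 3. Gaussian example

### 3.1 Bounds for a three-window ladder

Section 8.3 of the supplement to ref. 5 considers $\rho_k=N(k,1)$ for $k=0,\dots,15$, with independent sampling. The density $\gamma$ is uniform, except for half weights at the two ends. The windows are $\{0,\dots,15\}$, $\{0,\dots,7\}$ and $\{8,\dots,15\}$.

Put $\xi=2\pi/15$. Let $u=\cos\xi k$ in the first window and $u=-\cos\xi k$ in the other two. Then $u\in\mathcal C$. Let $\phi(x,j)=\pm\cos\xi x$, with the same signs. We have $\|u\|^2=\|\phi\|^2=\frac12$ and $\langle u,\phi\rangle=\frac12e^{-\xi^2/2}$. Since $G\phi=\phi$, the Cauchy–Schwarz inequality gives

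$$\frac{\langle u,Pu\rangle}{\|u\|^2}=\frac{\|Gu\|^2}{\|u\|^2}\ge e^{-\xi^2}>0.839 .$$

Note that $\Phi-\Psi=2\chi(P)-I$, where

$$\chi(\lambda)=(1+\lambda+\dots+\lambda^{\nu-1})^{-1}. \tag{7}$$

For $\nu=1$, (5) and Jensen's inequality give $0<1-c\le\tanh(\xi^2/2)<0.088$. For $\nu\ge3$, we have $\chi(\lambda)\le1-2\lambda/3$ on $[0,1]$, so $\langle u,(\Phi-\Psi)u\rangle<0$ and $c>1$.

These strict bounds persist when the Gaussians are restricted to a sufficiently long interval, which makes the Hamiltonians bounded. Without visit control, the per-window estimates in that model converge no faster than $t^{-0.088}$ if $\nu=1$. They converge to the exact values with probability zero if $\nu\ge3$.

### 3.2 Concluding remarks

In this example, ref. 5 observed lagging estimates despite good exploration of the rungs, which is what a slow cycle mode would produce. The comparison is only suggestive, because those simulations used history forgetting. We have not analyzed forgetting, which we expect to move the boundary between cases I and II, nor multiple replicas or adaptive $\gamma$. We also leave open the boundary cases $a\in\{0,1/2\}$, and whether $\mathbb P(\mathcal E)=1$ for the original algorithm whenever $a>0$.

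# Supplementary Materials

## S1. The frozen chain and the mean field

### S1.1 Averaging

Let $Y^t=(\hat x,x,k,j)$ record cycle $t$, and let $\bar P_\theta$ be its transition kernel with $\theta$ frozen. This kernel depends on $\theta$ only through

$$g=\Pi\big(f+\log(\pi_{j;k}/\gamma_{j;k})\big),$$

and is analytic in $g$ as an operator on bounded functions.

Let $\mu_j$ be the law under which the window is $j$ and $\hat x,x,k$ are independent and uniform, except that $\hat x=x$ if $\nu=1$. For $g$ in a bounded set, (1) shows that the law of $Y^{t+1}$ given $Y^t$ dominates a fixed multiple of $\mu_j$, where $j$ is the next window. The window graph is connected, so a power of $(I+\bar P_\theta)/2$ satisfies Doeblin's condition. Hence the stationary law $m_\theta$ is unique, and $I-\bar P_\theta$ has a bounded inverse on $m_\theta$-centered bounded functions. Both depend analytically on $g$. The same Doeblin argument applies to $S(TG)^\nu$ on $L^\infty(m)$, which justifies (4).

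We use the Poisson equation method [10]. Suppose that $\theta^{t+1}-\theta^t=O(1/t)$ and

$$z^{t+1}=z^t+\frac{V(\theta^t,Y^{t+1})}{t+1}+O(t^{-2}),$$

on a compact set where $V$ is bounded and $V,g$ are Lipschitz in $\theta$. Let $\hat V$ be the centered solution of $\hat V-\bar P_\theta\hat V=V-m_\theta V$. Then $\tilde z^t=z^t+t^{-1}\bar P_{\theta^t}\hat V(\theta^t,Y^t)$ satisfies

$$\tilde z^{t+1}=\tilde z^t+\frac{m_{\theta^t}V(\theta^t,\cdot)+e_{t+1}}{t+1}+O(t^{-2}), \tag{S1}$$

where $e_{t+1}=\hat V(\theta^t,Y^{t+1})-\bar P_{\theta^t}\hat V(\theta^t,Y^t)$ is a bounded martingale difference. Outside the compact set, we set the correction and $e_{t+1}$ to zero.

We also have, for each bounded $\varphi$,

$$t^{-1}\textstyle\sum_{s\le t}\varphi(Y^s)\to m_0\varphi\quad\text{almost surely on }\{g^t\to0\}. \tag{S2}$$

To see this, write $\varphi-m_0\varphi=\hat\varphi-\bar P_0\hat\varphi$, apply the martingale strong law to $\hat\varphi(Y^{s+1})-\bar P_{\theta^s}\hat\varphi(Y^s)$, and use $\|\bar P_{\theta^s}-\bar P_0\|\to0$. In particular, $g^t\to0$ implies $\omega^t\to0$ and $n^t\to\bar p$. If $\eta=0$, then $g=f$, so $\mathcal E=\{f^t\to0\}$ almost surely.

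### S1.2 Proof of Proposition 1

*Visit control.* Put $y=\Pi(F-F^\circ)/(\eta+1)$. Then $Qy=Qf/(\eta+1)$, and $(I-Q)y$ parametrizes $F^\circ$ modulo constants. The vector $p$ is analytic in $\omega$. At $\theta=0$ we have $p=\bar p$, and $y=0$ solves (2).

The $K$ equations (2) sum to zero, and their linearization is

$$\frac{\gamma_k}2\sum_{j:k\in W_j}(y-\omega)(j,k)=0 .$$

This says that $y-\omega\in\mathcal C$, and so determines $(I-Q)y=(I-Q)\omega$. By the implicit function theorem, $y$ is analytic near $0$. With $\eta'=(1-\epsilon_\pi)\eta$, (3) gives $\log(\pi_{j;k}/\gamma_{j;k})=-\eta'y+O(|\theta|^2)$. Therefore

$$g=\kappa Qf+(I-Q)(f-\eta'\omega)+O(|\theta|^2). \tag{S3}$$

*Response of the sampler.* On densities with respect to $m$, a rung move acts by $G_gu=e^g\,Gu/Ge^g$. The stationary density $u_g$ just after the first configuration move satisfies $u_g=S(TG_g)^\nu u_g$. It is analytic in $g$, because $1$ is a simple isolated eigenvalue at $g=0$.

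Write $u_g=1+g-d+O(|g|^2)$. To first order, a rung move replaces $d$ by $Gd$, a configuration move replaces it by $Td$, and the window switch replaces it by $Sd+(I-S)g$. Thus $d$ solves (4). Given the window $j$, the stationary law of the rung after the first rung move is therefore

$$r_{j;k}=\gamma_{j;k}\big(1+(g-Bg)(j,k)\big)+O(|g|^2). \tag{S4}$$

If $g=\Pi\phi\in\mathcal G$, all three moves preserve the density proportional to $e^{\phi(k)}$. In that case $r_{j;k}=[\gamma e^g]_{j;k}$ exactly, so $Bg=0$. Hence $B=BQ$.

*Mean field.* Near $0$, we have $\theta^{t+1}=\theta^t+U(\theta^t,Y^{t+1})/(t+1)+O(t^{-2})$. With $1_j$ the indicator of the active window,

$$U^f=-\frac{\Pi(1_jR)}{n_j},\qquad U^\omega=\frac{1_j}{n_j}\Big(\frac{1_{\{\mathcal K=k\}}}{\gamma_{j;k}}-1-\omega\Big),\qquad U^n=1_j-n .$$

The mean field $h(\theta)=m_\theta U(\theta,\cdot)$ is analytic and vanishes at $0$. Given $j$, the stationary mean of $R_k$ is $r_{j;k}/\pi_{j;k}$. By (S4) and (S3),

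$$h^f=-f+Bg+O(|\theta|^2)=-(I-\kappa B)f+O(|\theta|^2).$$

The linearization of $h^\omega$ does not involve $n$. At $f=0$, (S3) puts $g$ in $\mathcal G$ to first order, so $h^\omega=-\omega-\eta'(I-Q)\omega+O(|\theta|^2)$. Finally, the derivative of $h^n$ in $n$ is $-I$. ∎

## S2. The spectrum of the response operator

### S2.1 Proof of Proposition 2

Here $T$ is conditional expectation given $(j,k)$. For $g\in\mathcal C$, the solution of (4) is therefore a function on $\Omega$, and $d=SP^\nu d+2g$.

Put $u=(I-P^\nu)d\in\mathcal H$. Applying $I+S$ to the equation gives $(I+S)u=0$, so $u\in\mathcal C$. Applying $Q$ gives $Q(I+P^\nu)d=2g$, that is, $Q\Phi u=2g$. Since $Bg=P\Pi d=\frac12\Psi u$, we obtain the formula for $B$.

Because $B=BQ$, its nonzero eigenvalues and their Jordan blocks are those of $QB|_{\mathcal C}=(Q\Psi|_{\mathcal C})(Q\Phi|_{\mathcal C})^{-1}$. The first factor is positive semidefinite and the second is positive definite. These eigenvalues are thus real and semisimple, and the largest is the Rayleigh quotient in (5). The spectral theorem bounds that quotient by

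$$\max_{0\le\lambda\le1}\frac{2\lambda}{1+\lambda^\nu}=c_\nu .$$

For $\nu\ge2$, the maximum is attained at $\lambda^\nu=1/(\nu-1)$.

For sharpness, take $W_1=\{1,2,3\}$, $W_2=\{1,2\}$ and $W_3=\{3\}$, with

$$\gamma=\big(\tfrac{1-s}2,\tfrac{1-s}2,s\big),\qquad \rho_1=(1-q,q),\qquad \rho_2=\rho_3=(q,1-q),\qquad 0<q<\tfrac12 .$$

Then $\mathcal C$ is spanned by the function $u$ that equals $(-1)^{j+k}$ for $k\le2$ and vanishes for $k=3$. Let $\lambda=(1-2q)^2$. As $s\to0$, we have $\|u\|\to1$ and $\|Pu-\lambda u\|\to0$, and the spectrum of $P$ on $\mathcal H$ tends to $\{0,\lambda\}$. Hence $c\to2\lambda/(1+\lambda^\nu)$, and these limits are dense in $[0,c_\nu]$.

The space $\ker(B-cI)$ is spanned by $\Psi u\ne0$. This vector lies in the range of $P$, so its values at $(1,2)$ and $(1,3)$ are equal. The values of $u$ there differ, so $\Psi u\notin\mathcal C$. ∎

### S2.2 Proof of Proposition 3

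*Upper bound.* For $g\in\mathcal C$, put $d_i=(TG)^id$, so that $d_0=Sd_\nu+2g$. Since $QS=SQ=-Q$,

$$Qd_0+Qd_\nu=2g,\qquad \|(I-Q)d_0\|=\|(I-Q)d_\nu\| .$$

For $0\le i<\nu$, let $v_i=Qd_i-Qd_{i+1}$. Since $QT=Q$, we have $v_i=Q(I-G)d_i$, and hence $\|v_i\|^2\le\|d_i\|^2-\|d_{i+1}\|^2$. Summing,

$$\sum_i\|v_i\|^2\le\|Qd_0\|^2-\|Qd_\nu\|^2=2\Big\langle g,\sum_iv_i\Big\rangle .$$

Equivalently, $\sum_i\|v_i-g\|^2\le\nu\|g\|^2$. Now

$$QBg=Qd_0-v_0=\frac\nu2g-\frac12(v_0-g)+\frac12\sum_{i\ge1}(v_i-g).$$

By the Cauchy–Schwarz inequality, $\|QBg-\frac\nu2g\|\le\frac\nu2\|g\|$. Thus $c\le\nu$.

*Lower bound.* Take $\mathcal S=\mathbb R/\mathbb Z$, $W_1=W_2=\{1,2\}$, uniform $\gamma$, and $\rho_k=1+\frac12(-1)^k\cos2\pi x$. With probability $\nu^{-2}$, the sampler draws afresh from $\rho_k$. Otherwise it follows the flow $\dot x=1/\rho_k(x)$, which preserves $\rho_k$, for time $1/(2\nu)$.

The unit vector $g=(-1)^{j+k}$ spans $\mathcal C$. Here $S$ commutes with $G$, so uniqueness in (4) gives $Sd=-d$. Restrict to one window, and put $L=GTG$ and $v=Gd$. Then $v$ has mean zero, and

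$$(I+L^\nu)v=2Gg=\pm\cos2\pi x,\qquad c\ge\langle g,Bg\rangle=\tfrac12\langle(I+L^\nu)v,v\rangle .$$

On mean-zero functions, the resampling part of $L$ has norm $1/8$. Thus $\|L\|\le1-7/(8\nu^2)$ there, so $\|L^\nu\|\le1-1/(2\nu)$ and $c\ge\|v\|^2/(4\nu)$.

Given $x$, rung $k$ has probability $\rho_k(x)/2$, so the mean velocity is exactly $1$. For $\phi=e^{2\pi ix}$, Taylor's theorem gives $L^*\phi=e^{i\pi/\nu}\phi+O(\nu^{-2})$. Since $L^*$ is a contraction, $\|(I+L^{*\nu})\phi\|=O(1/\nu)$. Therefore

$$\tfrac12=|\langle\phi,(I+L^\nu)v\rangle|\le O(1/\nu)\,\|v\| ,$$

which gives $c\ge c'\nu$. ∎

## S3. Local behavior of stochastic approximation

The results in this section are versions of classical ones [4, 10–13]. We include proofs because we need a nonzero limit in the slow regime, with noise that is nondegenerate only on time average. The filtration is denoted by $(\mathcal F_t)$.

**Lemma 1.** *Let $0\le\beta<1/2$. Let $y_t,v_t$ be adapted and $\xi_t$ be uniformly bounded martingale differences, all in a Euclidean space. Suppose that on an event $D\in\mathcal F_\infty$ we have $y_t\to0$ and, for large $t$,*

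$$y_{t+1}=y_t+v_t+t^{\beta-1}\xi_{t+1}+O(t^{\beta-2}),\qquad \langle y_t,v_t\rangle\ge0,\qquad v_t=O(|y_t|/t).$$

*Suppose also that the time averages of $\mathbb E[|\xi_{t+1}|^2\mid\mathcal F_t]$ have a positive limit on $D$. Then $\mathbb P(D)=0$.*

**Proof.** By decomposing $D$, we may assume that the constants and the starting time are deterministic. We use the following fact: if $X_n$ is bounded in $L^2$ and $\mathbb E[X_n\mid\mathcal F_n]=0$, then $\mathbb E[1_DX_n]\to0$. This holds because $\mathbb P(D\mid\mathcal F_n)\to1_D$ in $L^2$.

Let $u_t$ be the unit vector along $y_t+v_t$, or zero if that vector vanishes. On $D$,

$$|y_{t+1}|\ge|y_t|+t^{\beta-1}\langle u_t,\xi_{t+1}\rangle-Ct^{\beta-2}.$$

Summing gives $|y_n|\le-\tau_n+Cn^{\beta-1}$, where $\tau_n=\sum_{t\ge n}t^{\beta-1}\langle u_t,\xi_{t+1}\rangle$. Put $s_n=n^{\beta-1/2}$. By Burkholder's inequality, $\tau_n/s_n$ is bounded in $L^4$. The fact above shows that $1_D|y_n|/s_n\to0$ in $L^1$, and the $L^4$ bound upgrades this to $L^2$.

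Let $M_n=\sum_{n\le t<2n}t^{\beta-1}\xi_{t+1}$, and let $V_n$ be the sum of the conditional second moments of its terms. Summing the recursion from $n$ to $2n$ shows that $1_DM_n/s_n\to0$ in $L^2$. Applying the fact to $(|M_n|^2-V_n)/s_n^2$ gives $\mathbb E[1_DV_n/s_n^2]\to0$. But $\liminf V_n/s_n^2>0$ on $D$, so Fatou's lemma gives $\mathbb P(D)=0$. ∎

**Lemma 2.** *Let $h$ be analytic near $0$, with $h(0)=0$ and $Dh(0)=-A$. Let $a$ be the least real part of an eigenvalue of $A$. Suppose that $x_t$ is adapted and that, whenever $t$ is large and $x_t$ lies in a fixed ball about $0$,*

$$x_{t+1}=x_t+\frac{h(x_t)+e_{t+1}}{t+1}+O(t^{-2}),$$

*with deterministic constants and uniformly bounded martingale differences $e_t$. Suppose that on $\mathcal E=\{x_t\to0\}$, the time averages of their conditional covariances converge to a constant matrix $\bar\Gamma$. Let $\ell$ be a complex row vector with $\ell A=\zeta\ell$ and $\operatorname{Re}\zeta=a$.*

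(a) *If $a>0$, there is $\varrho>0$ such that $\mathbb P(\mathcal E\mid\mathcal F_t)\ge\frac12$ on $\{|x_t|\le\varrho\}$ for all large $t$. Almost surely on $\mathcal E$, $x_t=O(t^{-b})$ for every $b<\min(a,\frac12)$.*

(b) *If $a>\frac12$, then conditionally on $\mathcal E$ (if it has positive probability), $\sqrt t\,x_t\Rightarrow N(0,\bar\Sigma)$, where $(A-\frac12I)\bar\Sigma+\bar\Sigma(A-\frac12I)^*=\bar\Gamma$.*

(c) *If $0<a<\frac12$, then almost surely on $\mathcal E$, $t^\zeta\ell x_t$ converges, and the limit is nonzero if $\ell\bar\Gamma\ell^*>0$. The spectral component of $x_t$ for the eigenvalues with real part greater than $a$ is $o(t^{-a})$.*

(d) *If $a<0$ and $\ell\bar\Gamma\ell^*>0$, then $\mathbb P(\mathcal E)=0$.*

**Proof.** (a) Take $0\le b<b'<\min(a,\frac12)$. In a suitable inner product, $\langle x,h(x)\rangle\le-b'|x|^2$ on a small ball. There,

$$\mathbb E[|x_{t+1}|^2\mid\mathcal F_t]\le\Big(1-\frac{2b'}{t+1}\Big)|x_t|^2+Ct^{-2}.$$

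Hence $t^{2b}|x_t|^2+C't^{2b-1}$, started at any large time and stopped on leaving the ball, is a nonnegative supermartingale. Its convergence gives the rate on paths that stay in the ball. With $b=0$, the maximal inequality bounds the conditional probability of leaving by $C''(|x_t|^2+1/t)$.

(b) Let $A_{s,t}=\prod_{i=s+1}^t(I-A/i)$. For large $s\le t$, we have $A_{s,t}=(I+O(1/s))(s/t)^A$, which is $O((s/t)^b)$ for every $b<a$. On $\mathcal E$, part (a) gives

$$x_t=A_{t_1,t}x_{t_1}+\sum_{t_1<s\le t}A_{s,t}\frac{e_s}s+\sum_{t_1<s\le t}A_{s,t}\,O(s^{-1-2b}),\qquad b<\min(a,\tfrac12). \tag{S5}$$

If $a>\frac12$, the first and last terms are $o(t^{-1/2})$. After multiplication by $\sqrt t$, the middle term is a martingale sum with uniformly vanishing increments and uniformly bounded conditional covariance. On $\mathcal E$, summation by parts shows that this covariance tends to $\int_0^1u^A\bar\Gamma u^{A^*}u^{-2}\,du=\bar\Sigma$.

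Let $M_t$ be a real linear form of that sum, and $V_t$ the sum of the conditional variances of its terms. A third-order Taylor expansion of each increment gives $\mathbb E[1_De^{iM_t+V_t/2}]\to\mathbb P(D)$ for $D\in\mathcal F_n$. By approximation this also holds for $D=\mathcal E$, which proves (b).

(c) We use a Poincaré normal form. On homogeneous polynomials of degree $i\ge2$, the eigenvalues of $\psi\mapsto D\psi(x)Ax-\zeta\psi$ have real part at least $(i-1)a>0$. Solving degree by degree, we find a polynomial $\psi(x)=\ell x+O(|x|^2)$ with

$$D\psi\,h=-\zeta\psi+O(|x|^i)$$

for any prescribed $i$. Choose $i>1/a$, and put $y_t=t^\zeta\psi(x_t)$. On $\mathcal E$, part (a) gives

$$y_{t+1}=y_t+(t+1)^{\zeta-1}D\psi(x_t)e_{t+1}+O(t^{a-2}).$$

We set the noise term to zero when $x_t$ is outside the ball. Since $\sum t^{2a-2}<\infty$, the sequence $y_t$ converges. If $\ell\bar\Gamma\ell^*>0$, Lemma 1 with $\beta=a$ and $v_t=0$ shows that the limit is nonzero. Also, $y_t-t^\zeta\ell x_t=O(t^{a-2b})\to0$ for $b$ close to $a$.

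For the last claim, project (S5) onto the stated spectral subspace. The first and last terms are $o(t^{-a})$. The middle term solves a linear recursion, to which the argument of (a) applies without stopping, with an exponent greater than $a$.

(d) Write $x=(x^u,x^{cs})$, where $x^u$ is the spectral component for the eigenvalues of $A$ with negative real part. The center-stable manifold theorem [14] gives a $C^3$ function $\phi$ near $0$, with $\phi(0)=0$ and $D\phi(0)=0$, whose graph $x^u=\phi(x^{cs})$ is locally invariant under $\dot x=h(x)$.

Put $\psi(x)=x^u-\phi(x^{cs})$. By invariance, $D\psi\,h=M(x)\psi$, where $M$ is continuous and $M(0)$ is the restriction of $-A$ to the unstable subspace. In a suitable inner product, $\langle y,M(x)y\rangle\ge0$ for small $x$. Apply Lemma 1 on $\mathcal E$, with $\beta=0$, $y_t=\psi(x_t)$ and $v_t=M(x_t)y_t/(t+1)$. Its noise condition holds because $\ell x$ depends only on $x^u$. ∎

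## S4. Proofs of Theorems 1 and 3

### S4.1 Sampling from the correct mixture

In window $j$, each $Z_{j;k}$ is a positive combination of its initial value and the numbers $e^{-H_k(\hat x)}$, with coefficients independent of $k$. Hence $f^t$ is uniformly bounded. Put

$$z_k=\frac{e^{-f(j,k)}}{\sum_\ell\gamma_{j;\ell}e^{-f(j,\ell)}} .$$

At a visit to $j$, the change in $z_k$ is

$$\frac1{N_j}\Big(z_kR_k-z_k\sum_\ell\gamma_{j;\ell}z_\ell R_\ell\Big)+O(N_j^{-2}). \tag{S6}$$

Suppose that $\hat x$ has the window's mixture density, which is proportional to $\sum_\ell\pi_{j;\ell}\rho_\ell/z_\ell$. Then $z_kR_k$ has mean $\tau=(\sum_\ell\pi_{j;\ell}/z_\ell)^{-1}$ for every $k$. The bracket in (S6) therefore has mean $\tau(1-z_k)$, where $\tau$ is bounded above and away from zero.

### S4.2 Proof of Theorem 1

Apply (S1) to $\theta^t$, obtaining $x_t=\theta^t+O(1/t)$. The conditional covariance of the noise is a function of $(\theta^t,Y^t)$ that is continuous in $\theta$, uniformly in $Y$. By (S2), its time averages converge on $\mathcal E$. Since $\langle u,U^f(0,Y)\rangle=-Gu(\hat x,j)$, the $f$-block of the limit is $\Gamma$. By Proposition 1, Lemma 2 applies with $a=1-\kappa c$. Two further points are needed.

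*The equilibrium is attainable.* Consider an auxiliary process with the same window switches and estimator updates. In window $j$, draw $\hat x$ from the window's mixture density, and independently draw the final rung from $\gamma_{j;\cdot}$. Let $x$ be independent and uniform if $\nu>1$, and equal to $\hat x$ otherwise. These transitions are absolutely continuous with respect to $\mu_j$. On finite time intervals, the auxiliary law is therefore absolutely continuous with respect to that of Algorithm 1.

In the auxiliary process, $(j,k)$ is an irreducible Markov chain with stationary law $\gamma_k/2$. Hence $\omega^t\to0$ and $n^t\to\bar p$. By (S6), the conditional mean of $(z_k-1)^2$ after a visit is at most $(1-2\tau/N_j)(z_k-1)^2+CN_j^{-2}$. Supermartingale convergence and the divergence of $\sum1/N_j$ give $z_k\to1$.

Thus $\theta^t\to0$ for the auxiliary process. It follows that Algorithm 1 lies in any given neighborhood of $0$ with positive probability at all large times. If $a>0$, Lemma 2(a) gives $\mathbb P(\mathcal E)>0$.

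*The noise excites the relevant modes.* Let $\ell f=\langle u,f\rangle$ be a left eigenvector of $B$ with nonzero eigenvalue, and suppose that $\varphi=Gu(\hat x,j)$ has asymptotic variance zero. Its Poisson solution then satisfies $\hat\varphi(Y^1)=\bar P_0\hat\varphi(Y^0)$ almost surely in stationarity.

By the minorization, $\hat\varphi$ is $\mu_j$-almost everywhere a constant $b_j$. Consequently, $\bar P_0\hat\varphi(Y^0)$ is determined by the next window, and hence by the rung and window of $Y^0$. Since $m_0$ dominates a multiple of $\mu_j$, the function $\varphi=\hat\varphi-\bar P_0\hat\varphi$ is $\mu_j$-almost everywhere a function of $k$ alone.

But $\varphi$ is also a function of $\hat x$, which is independent of $k$ under $\mu_j$. So it is constant in each window, and $u\in\mathcal H$ forces $Gu=0$. Then $\langle u,Bg\rangle=\langle Gu,d\rangle=0$ for every $g$, a contradiction.

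*Conclusion.* By Proposition 1, a left eigenvector of $B$, regarded as a form on $\theta$, is a left eigenvector of the full Jacobian. Parts I and III follow from Lemma 2(b) and (d), and the exponent in part II follows from (a) and (c).

With independent sampling, the nonzero eigenvalues of $B$ are real and semisimple (Section S2.1). Lemma 2(c) then gives $t^af^t\to f^\infty\in\ker(B-cI)$. Any nonzero linear form on this kernel, composed with the spectral projection, is a left eigenvector of $B$. Its value at $f^\infty$ is therefore almost surely nonzero. ∎

### S4.3 Proof of Theorem 3

With (6), the weights $\pi_{j;k}e^{F_{j;k}}$ are proportional to $w_ke^{F_k^{\rm TSS}}$ in every window, so $g\in\mathcal G$. By Section S1.2, the frozen stationary law of $\hat x$ given $j$ is exactly the window's mixture.

Since $f^t$ and $\omega^t$ are bounded, so is $g^t$. In any block of $J+1$ cycles, each window is therefore visited with conditional probability bounded below. Hence each $n_j^t$ eventually exceeds a deterministic positive constant.

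Applying (S1) to (S6) gives, for large $t$,

$$\tilde z_k^{t+1}-1=\Big(1-\frac{\tau_t}{t+1}\Big)(\tilde z_k^t-1)+\frac{e_{t+1}}{t+1}+O(t^{-2}),$$

where $\tau_t$ is bounded above and away from zero. The last two terms form an almost surely convergent series, so $z_k^t\to1$ and $f^t\to0$.

If $w=\gamma$, then $g=(I-Q)f\to0$, and (S2) gives $\mathbb P(\mathcal E)=1$. In the calculation of Section S1.2 we now have $Bg=0$, and every diagonal block of the Jacobian is $-I$. Lemma 2(b) gives the covariance $\Gamma$. ∎

## S5. Proof of Theorem 2

*The mean field.* Let $\Delta_j=f(j,2)-f(j,1)$. The reported error is $(\Delta_1+\Delta_2)/2$. Describe a rung distribution by $s=\mathbb P(k=2)-\mathbb P(k=1)$. In a window with error $\Delta$, a configuration move followed by a rung move maps $s$ to $M(s,\Delta)=\sigma+\lambda(s-\sigma)$, where

$$\sigma=\tanh\frac\Delta2,\qquad \lambda(\Delta)=\frac{(1-q_1-q_2)^2}{(1-q_1+q_2e^{\Delta})(1-q_2+q_1e^{-\Delta})}\in(0,1). \tag{S7}$$

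Write $\sigma_j,\lambda_j$ for the values at $\Delta_j$. The stationary laws on entering the two windows satisfy $s_2=\sigma_1+\lambda_1^\nu(s_1-\sigma_1)$ and the same equation with the indices exchanged. Hence

$$r_1:=M(s_1,\Delta_1)=\sigma_1+\vartheta_1(\sigma_2-\sigma_1),\qquad \vartheta_1=\frac{\lambda_1(1-\lambda_2^\nu)}{1-\lambda_1^\nu\lambda_2^\nu},$$

and symmetrically for $r_2$. The windows alternate, so $n_j=\frac12+O(1/t)$. By (S1), $(\Delta_1,\Delta_2)$ is within $O(1/t)$ of a bounded Robbins–Monro process with mean field $-2(r_1,r_2)$.

*Convergence.* Both partial derivatives of $M$ are positive, since $\lambda>0$ and increasing $\Delta$ raises the probability of rung 2 at every $x$. The fixed point $s_1$, and hence $r_1$, therefore has positive derivatives in both $\Delta_1$ and $\Delta_2$. Also, $r_1\to\pm1$ as $\Delta_1\to\pm\infty$, uniformly in $\Delta_2$.

Thus $r_1$ has the sign of $\Delta_1-\phi(\Delta_2)$, where $\phi$ is bounded and analytic with $\phi'<0$. Likewise, $r_2$ has the sign of $\Delta_2-\phi(\Delta_1)$. The equilibria correspond to the fixed points of the bounded analytic function $\phi\circ\phi$, so there are finitely many.

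Consider the Hopfield-type energy

$$V=\phi(\Delta_1)\phi(\Delta_2)-\sum_{j=1}^2\int_0^{\Delta_j}u\,\phi'(u)\,du .$$

It satisfies $\partial_1V=\phi'(\Delta_1)(\phi(\Delta_2)-\Delta_1)$, and symmetrically, so it decreases strictly along the mean field away from equilibria.

We use the following standard result (ref. 15, Section 4 and Corollary 6.6). A bounded process of the form (S1) converges almost surely to an equilibrium if its mean field is a smooth function of the process with a strict Lyapunov function and finitely many zeros. Hence $(\Delta_1,\Delta_2)$ converges to an equilibrium.

*The equilibria.* An equilibrium with $\sigma_1=\sigma_2$ is the origin. At any other, $\vartheta_1+\vartheta_2=1$ and $\sigma_1/\sigma_2=-\vartheta_1/\vartheta_2$. With $\chi$ as in (7) and $\psi(\lambda)=\lambda/(1-\lambda^\nu)$, these equations become

$$\chi(\lambda_1)+\chi(\lambda_2)=1,\qquad \frac{\sigma_1}{\sigma_2}=-\frac{\psi(\lambda_1)}{\psi(\lambda_2)} . \tag{S8}$$

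If $\nu\le2$, then $\chi>1/2$ on $(0,1)$, so the origin is the only equilibrium.

Now let $\nu\ge3$. Since $\lambda(0)\ge0.64$, we have $\chi(\lambda(0))<1/2$. Equivalently, $c=2\lambda(0)/(1+\lambda(0)^\nu)>1$. By Theorem 1(III), the limit is almost surely not the origin.

Suppose that a nonzero equilibrium had $\Delta_2=-\Delta_1$. Since $\psi$ is strictly increasing, (S8) would give $\lambda(\Delta_1)=\lambda(-\Delta_1)$. By (S7), this forces $q_1(1-q_1)=q_2(1-q_2)$, which is false. The limiting reported error is therefore nonzero.

*The size of the error.* Let $\lambda_*\in(0,1)$ solve $\chi(\lambda_*)=1/2$, and consider any nonzero equilibria as $q_1,q_2\to0$. By (S8), we may label the windows so that $\lambda_1\le\lambda_*\le\lambda_2$. Then $|\sigma_2|\ge|\sigma_1|$.

Since $\lambda(\Delta)\to1$ uniformly on bounded sets, $|\Delta_1|\to\infty$. Thus both $|\sigma_j|\to1$, so $\psi(\lambda_1)/\psi(\lambda_2)\to1$ and both $\lambda_j\to\lambda_*$.

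The two errors have opposite signs. Call them $\Delta_+$ and $\Delta_-$. By (S7),

$$q_2e^{\Delta_+}\to\lambda_*^{-1}-1,\qquad q_1e^{-\Delta_-}\to\lambda_*^{-1}-1 .$$

Dividing gives $\Delta_++\Delta_-=\log(q_1/q_2)+o(1)$. ∎
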